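# Extra-gradient with cyclic player sampling: the exact rate of Nash equilibrium finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra-gradient with player sampling works best in practice when it cycles over shuffled pairs of players, extrapolating one and updating the other. This scheme has no convergence guarantee. We ask how much of the $1/k$ rate of full extra-gradient it retains in smooth convex games, and find that the answer depends on the number of players. With two players, the rate is preserved. With three or more, the worst-case Nash error for the best constant step-size is exactly of order $k^{-3/4}$. In that case we determine the worst-case error for every step-size and horizon, up to factors depending only on the number of players. The upper bounds extend to noisy gradients. We also show that independent sampling is limited to $k^{-1/2}$ from five players on, so that cycling brings a polynomial speed-up.

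---

The extra-gradient (EG) method (Korpelevich, 1976) is a standard way to compute equilibria of differentiable games. Each player looks one gradient step ahead before moving. In smooth convex games, this improves the error after $k$ gradient evaluations from $O(1/\sqrt k)$ to $O(1/k)$ (Nemirovski, 2004).

Jelassi et al. (2020) proposed to extrapolate and update only a few players at a time. Their theory covers players that are drawn independently at each step. Their best experimental results, including those on GANs, use *cyclic sampling* instead. One runs through the $n(n-1)$ ordered pairs of distinct players in a fresh random order, extrapolating the first player of each pair and updating the second. They support this heuristic with a numerical study of two-player quadratic games.

It is not clear that extrapolation still does its job in this scheme. The analysis of EG relies on all players responding to the *same* extrapolated point, whereas here every update responds to a different one. We therefore ask: **what does it cost for the players to see different versions of one another?**

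- We show that it costs nothing with two players (§4.1). Cyclic sampling converges in $O(1/k)$, for any order of the pairs.
- For any number of players, we prove the rate $O(k^{-3/4})$, with constraints and without variance reduction (§4.2). We also cover noisy gradients. To our knowledge, these are the first guarantees for the scheme.
- We prove that the exponent $3/4$ is exact for every $n\ge3$ (§4.3). The hard game is quadratic, and it uses a constraint to turn the players' disagreement into a sustained oscillation (§5).
- We prove that independent sampling without variance reduction has exponent $1/2$ for $n\ge5$ (§4.4).

**Table 1.** Worst-case Nash error after $k$ noiseless gradient evaluations in smooth convex games, for fixed $n$ and a tuned constant step-size.

| Method | Upper bound | Matching lower bound for the method |
|---|---|---|
| Full EG | $k^{-1}$ (Nemirovski, 2004) | |
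| Independent sampling | $k^{-1/2}$ (Jelassi et al., 2020) | **Theorem 4** ($n\ge5$) |
| Cyclic sampling, $n=2$ | $k^{-1}$ (**Theorem 1**) | **Corollary 1** |
| Cyclic sampling, $n\ge3$ | $k^{-3/4}$ (**Theorem 2**) | **Corollary 1** |

## 2. Related work

**Sampling players and coordinates.** Independent sampling gives unbiased gradient estimates, so it can be analysed like stochastic mirror-prox (Juditsky et al., 2011; Yousefian et al., 2018; Jelassi et al., 2020). Cyclic sampling is biased and falls outside these analyses. The rate $1/k$ is available for other block methods that store past gradients. Examples are the variance-reduced variant of Jelassi et al. (2020) and the cyclic method of Song & Diakonikolas (2023). Our lower bounds concern plain player sampling, which stores none.

**Alternation in two-player games.** Alternating primal-dual methods with extrapolation reach $O(1/k)$ on saddle-point problems (Chambolle & Pock, 2011; Hamedani & Aybat, 2021). The closest relative of two-player cyclic sampling is Alex-GDA (Lee et al., 2024), analysed on unconstrained strongly convex-concave and bilinear problems. Without extrapolation, upper bounds $k^{-2/3}$ and $k^{-4/5}$ are known for alternating mirror descent in bilinear games (Wibisono et al., 2022; Katona et al., 2024). Nan et al. (2026) obtain $O(1/k)$ for alternating projected gradient in matrix games, with a game-dependent step-size. These works treat two-player zero-sum games, where the obstruction that we study does not appear.

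**Shuffling.** Reshuffled EG has been studied for finite sums, where data are shuffled and all players move together (Emmanouilidis et al., 2024; Chae et al., 2024). The iterates of stochastic EG can diverge, both with shuffling (Chae et al., 2024) and without it (Chavdarova et al., 2019; Hsieh et al., 2020). Our lower bounds are of a different kind: they hold for the *averaged* iterate on a compact domain, and they match the upper bounds.

## 3. Solving convex games with cyclic player sampling

We recall the setting of Jelassi et al. (2020) in §3.1 and their cyclic scheme in §3.2.

### 3.1 Smooth convex games

Player $i\in[n]$ chooses $\theta^i$ in a non-empty compact convex set $\Theta^i$ and suffers the loss $\ell_i(\theta^i,\theta^{-i})$. We write $\Omega$ for the Euclidean diameter of $\Theta=\prod_i\Theta^i$, and $p_i$ for the projection onto $\Theta^i$.

**Assumption 1** (Convex game). *Each $\ell_i$ is convex in $\theta^i$ and concave in $\theta^{-i}$, and $S\triangleq\sum_i\ell_i$ is convex.*

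These are the socially convex games of Even-Dar et al. (2009), with equal weights. They include convex-concave problems and pairwise zero-sum polymatrix games.

**Assumption 2** (Smoothness). *The losses are continuously differentiable, and each $F_i\triangleq\nabla_i\ell_i$ is $L$-Lipschitz on $\Theta$. We set $F=(F_1,\dots,F_n)$.*

**Assumption 3a** (Noise). *Each oracle call returns $g_i(\theta,\xi)$ for a fresh i.i.d. sample $\xi$, with $\mathbb E\,g_i(\theta,\xi)=F_i(\theta)$ and $\mathbb E\|g_i(\theta,\xi)-F_i(\theta)\|^2\le\sigma^2$.*

**Assumption 3b** (Smooth noise, optional). *$\mathbb E\|g_i(\theta,\xi)-g_i(\theta',\xi)\|^2\le L^2\|\theta-\theta'\|^2$.*

**Nash error.** Accuracy is measured by the total gain available from unilateral deviations,
$$\mathrm{Err}_N(\theta)\triangleq\max_{u\in\Theta}\mathrm{Gap}(\theta;u),\qquad \mathrm{Gap}(\theta;u)\triangleq S(\theta)-\sum_i\ell_i(u^i,\theta^{-i}).$$
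By Assumption 1, $\mathrm{Gap}(\cdot\,;u)$ is convex.

### 3.2 Cyclic extrapolation and update

> **Algorithm 1.** Extra-gradient with cyclic player sampling.
>
> **Input:** $\theta_0\in\Theta$, step-size $\gamma$, number of cycles $K$.
>
> In each cycle, draw a fresh uniformly random order of the pairs $(i,j)$ with $i\ne j$. At iteration $\tau$, take the next pair $(i,j)=(i_\tau,j_\tau)$.
>
> 1. *Extrapolation:* $\theta^i_{\tau+1/2}=p_i[\theta^i_\tau-\gamma g_i(\theta_\tau,\xi)]$ and $\theta^{-i}_{\tau+1/2}=\theta_\tau^{-i}$.
> 2. *Update:* $\theta^j_{\tau+1}=p_j[\theta^j_\tau-\gamma g_j(\theta_{\tau+1/2},\xi')]$ and $\theta^{-j}_{\tau+1}=\theta_\tau^{-j}$.
>
> **Return** $\hat\theta_K$, where $\hat\theta^i_K$ is the mean of $\theta^i_{\tau+1/2}$ over the iterations with $j_\tau\neq i$.

The importance weight $n$ of Jelassi et al. (2020) is absorbed in $\gamma$. Each player is updated $m\triangleq n-1$ times per cycle, and $K$ cycles cost $k=2nmK$ gradient evaluations.

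**Averaging.** As in mirror-prox, we average extrapolated points: each player returns the mean of the strategies that its opponents responded to. Jelassi et al. (2020) average the points $\theta_\tau$ instead. Our upper bounds use the former average, and the lower bound of Theorem 3 holds for both.

## 4. Convergence for convex games

Below, $c_n$, $C_n$ and $\gamma_n$ are positive constants that depend only on $n$. In particular, they do not depend on the dimension.

### 4.1 Two players

**Theorem 1.** *Consider a two-player game where Assumptions 1 and 2 hold. Run Algorithm 1 with exact gradients and $\gamma\le1/(3L)$. Whatever the order of the two pairs in each cycle,*
$$\mathrm{Err}_N(\hat\theta_K)\le\frac{\Omega^2}{2\gamma K}.$$

The proof is in §B.1. Each player shows a single strategy per cycle, to its single opponent. These two strategies replace the common extrapolated point of EG.

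### 4.2 Any number of players

With three players, players 1 and 2 respond to different strategies of player 3. Shuffling cancels this disagreement in expectation, but only to first order in $\gamma$. The next result, proven in §B.2, bounds the effect of what remains.

**Theorem 2.** *Consider an $n$-player game where Assumptions 1, 2 and 3a hold. Run Algorithm 1 with $\gamma\le c_n/L$. Then*
$$\mathbb E\,\mathrm{Err}_N(\hat\theta_K)\le\frac{\Omega\|F(\theta_0)\|}{K}+C_n\Big(\frac{\Omega^2}{\gamma K}+\gamma\sigma^2+\gamma^3L^4\Omega^2+\gamma\sigma L\Omega\Big).$$
*The last term can be dropped under Assumption 3b. The last two terms can be dropped when $n=2$.*

Under Assumption 3b, the step-size $\gamma=c_n\min\{L^{-1}K^{-1/4},\,\Omega\sigma^{-1}K^{-1/2}\}$ gives an error of order
$$\frac{\Omega\|F(\theta_0)\|}{K}+\frac{L\Omega^2}{K^{3/4}}+\frac{\sigma\Omega}{\sqrt K}.$$
Player sampling thus adds no term of order $1/\sqrt K$ beyond the one due to gradient noise.

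### 4.3 Tightness of the rate

The term $\gamma^3$ does not decrease with $K$. We show in §C.1 that it cannot be removed.

**Theorem 3.** *Let $n\ge3$ and $\gamma\le\gamma_n$. There are a quadratic game on polytopes satisfying Assumptions 1 and 2 with $L\le2$ and $\Omega\le15$, and a point $\theta_0$ with $\|F(\theta_0)\|\le1$, such that Algorithm 1 with exact gradients satisfies*
$$\mathbb E\,\mathrm{Err}_N(\hat\theta_K)\ge c_n\gamma^3\qquad\text{for all }K\ge1.$$
*The same holds for the uniform averages of $(\theta_\tau)$ and of $(\theta_{\tau+1/2})$.*

Hence no constant step-size, however small, makes the scheme converge on all these games.

We can now describe the worst case completely. Let $\mathcal E_n(\gamma,K)$ be the supremum of $\mathbb E\,\mathrm{Err}_N(\hat\theta_K)$ under Assumptions 1 and 2, with exact gradients, $L=1$, $\Omega\le1$ and $\|F(\theta_0)\|\le1$. Other values of $L$ and $\Omega$ follow by rescaling.

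**Corollary 1.** *Let $n\ge3$. For all $\gamma>0$ and $K\ge1$, up to factors depending only on $n$,*
$$\mathcal E_n(\gamma,K)\asymp\min\Big\{1,\ \frac1{\gamma K}+\gamma^3\Big\},\qquad\text{hence}\qquad\inf_{\gamma>0}\mathcal E_n(\gamma,K)\asymp K^{-3/4}.$$
*For two players, $\inf_{\gamma>0}\mathcal E_2(\gamma,K)\asymp K^{-1}$.*

The proof is in §C.2.

### 4.4 Comparison with independent sampling

**Theorem 4.** *Let $n\ge5$ and $\gamma\le1$. Run steps 1–2 of Algorithm 1 with exact gradients, drawing all the $i_\tau,j_\tau$ independently and uniformly in $[n]$. There are a game and a starting point, obeying the same assumptions and bounds as in Theorem 3, for which the uniform averages of $(\theta_\tau)_{\tau<t}$ and of $(\theta_{\tau+1/2})_{\tau<t}$ have expected Nash error at least $c_n\gamma$ for every $t\ge1$.*

*Consequently, on the class of games that defines $\mathcal E_n$, every step-size $\gamma\le1$ has worst-case error at least $c_n/\sqrt t$.*

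The proof is in §C.3. Together with Theorem 2, this shows that cycling improves the exponent of plain player sampling.

**Step-sizes.** The theory suggests $\gamma\approx1/L$ for two players and $\gamma\approx K^{-1/4}/L$ for more. Our lower bounds are for constant step-sizes, and the hard games depend on $\gamma$. We have not optimized the dependence on $n$.

## 5. A hard quadratic game

We now describe the game of Theorem 3. Players $4,\dots,n$ have a single strategy and zero loss. For a small constant $\alpha\in(0,1]$, set
$$\omega=\alpha\gamma,\qquad\varepsilon=\alpha\gamma^{3/2},\qquad\kappa=1/4.$$

**Strategies.** Players 1 and 2 choose $x_1,x_2\in[-5,5]$. We write $x=(x_1+x_2)/\sqrt2$ and $d=(x_1-x_2)/\sqrt2$. Player 3 chooses $y,v\in[-1,1]$ and $z=(w,a_1,a_2,a_3,a_4)\in\mathcal C\cap[-1,1]^5$, where
$$\mathcal C=\{z:\ |w|\le a_1,\ |w|\le a_2,\ a_3\ge0,\ a_4\ge0\}.$$

**Losses.** With $s=-\omega y+\varepsilon(a_1-a_3)$ and $q=v+\kappa w$, let
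$$\ell_1=\frac{x_1(s+q)}{\sqrt2},\qquad\ell_2=\frac{x_2(s-q)}{\sqrt2},\qquad\ell_3=S-\ell_1-\ell_2,$$
$$S=\tfrac12\big(v^2+w^2+a_1^2+(a_2-\varepsilon y)^2+a_3^2+(a_4+\varepsilon y)^2\big).$$
The interactions are bilinear and pairwise zero-sum, and $S$ is a convex function of the strategy of player 3. Assumption 1 therefore holds.

**Interpretation.** The pair $(x,y)$ rotates slowly around the equilibrium $0$. Players 1 and 2 share the variable $x$, and player 3 holds them together through $v$ and $w$. As they move in turn, they respond to slightly different values of $v$ and $w$, which changes the speed of $x$ by a factor $1+\Theta(\gamma^2)$.

A constant change of speed would be harmless. However, $a_1$ and $a_2$ track $\varepsilon x_+$ and $\varepsilon y_+$, so the constraint releases $w$ during only a quarter of each revolution. This periodic modulation pumps energy into the rotation, as in the parametric resonance of a swing. Finally, the non-negative variables $a_l$ record the amplitude of the oscillation, and averaging cannot erase it.

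## 6. Conclusion

Cyclic player sampling converges in smooth convex games without variance reduction. It matches the rate of full extra-gradient for two players. For three or more players its exponent is exactly $3/4$, because a player's opponents do not agree on what it has played. Our analysis leaves open whether a well-chosen fixed order of the pairs, or varying step-sizes, can improve this exponent.

---

# Appendices

Appendix A collects standard tools, Appendix B proves the upper bounds, and Appendix C proves the lower bounds. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $n$ and may change from line to line. Other notation is local to each proof.

## A. Existing results and useful lemmas

If $z_+=p_i[z-\gamma g]$, then for all $u\in\Theta^i$,
$$\gamma\langle g,z_+-u\rangle\le\langle z-z_+,z_+-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|z_+-u\|^2-\tfrac12\|z_+-z\|^2.\tag{1}$$
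Convexity and smoothness of $\ell_j$ in its own variable give, for $w,u\in\Theta^j$,
$$\ell_j(w,\theta^{-j})-\ell_j(u,\theta^{-j})\le\langle F_j(\theta),w-u\rangle+\tfrac L2\|w-\theta^j\|^2.\tag{2}$$

Assumption 2 only concerns each player's own gradient. The other derivatives are controlled automatically.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that $\Theta$ has non-empty interior. Then $H_j\triangleq\nabla_{-j}\ell_j$ is $nL$-Lipschitz on $\Theta$.*

*Proof.* Mollification preserves both assumptions on products of compact convex subsets of the interiors. By continuity of the gradients, it is therefore enough to treat $C^2$ losses.

Fix $i$. We have $\nabla^2_{ii}\ell_j\preceq0$ for all $j\ne i$, while $\nabla^2_{ii}\ell_i\preceq LI$ and $\sum_j\nabla^2_{ii}\ell_j\succeq0$. Hence $\|\nabla^2_{ii}\ell_j\|\le L$. The norm of a semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\nabla_{-j}H_j\|\le mL$. Finally, $\nabla_jH_j$ is the transpose of $\nabla_{-j}F_j$, which has norm at most $L$. ∎

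The next lemma is a variant of the exponential drift argument of Hajek (1982).

**Lemma 2.** *Let $(U_e)$ be an adapted process with $U_0\ge-1$ and $|U_{e+1}-U_e|\le b$. Let $0<\lambda\le1/(2b)$, and suppose that $\mathbb E[U_{e+1}-U_e\mid\text{past}]\ge2\lambda b^2$ whenever $U_e\le-1$. Then $\mathbb P(U_e\ge-1-2/\lambda)\ge3/4$ for every $e$.*

*Proof.* Let $t_e=-\lambda(1+U_e)$ and $G(t)=\exp(t_+)-1-t_+$, so that $G'(t)=\exp(t_+)-1$. For $|\Delta|\le\lambda b\le1/2$, Taylor's formula gives
$$G(t+\Delta)\le G(t)+G'(t)\Delta+(\lambda b)^2\exp(t_+).$$
Therefore
$$\mathbb E[G(t_{e+1})-G(t_e)\mid\text{past}]\le(\lambda b)^2\big(2-\exp((t_e)_+)\big)\le(\lambda b)^2(1-G(t_e)).$$
Since $G(t_0)=0$, induction gives $\mathbb E\,G(t_e)\le1$. We conclude by Markov's inequality, as $G(2)>4$. ∎

## B. Proofs of the upper bounds

### B.1 Two players: proof of Theorem 1

Consider a cycle that starts at $(x,y)$. By symmetry, we may assume that player 1 is updated first:
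$$\begin{aligned}\tilde y&=p_2[y-\gamma F_2(x,y)],&x_+&=p_1[x-\gamma F_1(x,\tilde y)],\\ \tilde x&=p_1[x_+-\gamma F_1(x_+,y)],&y_+&=p_2[y-\gamma F_2(\tilde x,y)].\end{aligned}$$
Set $\lambda=\gamma L$, $a=\|x_+-x\|$, $b=\|\tilde x-x_+\|$ and $r=\|\tilde y-y\|$.

We apply (1) to $x_+$ with comparator $u^1$, and to $\tilde x$ with comparator $x_+$. With Assumption 2, this gives
$$\gamma\langle F_1(x,\tilde y),\tilde x-u^1\rangle\le\tfrac12\|x-u^1\|^2-\tfrac12\|x_+-u^1\|^2-\tfrac12a^2-b^2+\lambda b\sqrt{a^2+r^2}.$$
Next we apply (1) to $y_+$ with comparator $u^2$, and to $\tilde y$ with comparator $y_+$. Since $\lambda(a+b)\|\tilde y-y_+\|-\frac12\|\tilde y-y_+\|^2\le\frac12\lambda^2(a+b)^2$, we get
$$\gamma\langle F_2(\tilde x,y),\tilde y-u^2\rangle\le\tfrac12\|y-u^2\|^2-\tfrac12\|y_+-u^2\|^2-\tfrac12r^2+\tfrac12\lambda^2(a+b)^2.$$

By (2), $\gamma\,\mathrm{Gap}((\tilde x,\tilde y);u)$ is at most the sum of the two left-hand sides plus $\frac\lambda2((a+b)^2+r^2)$. Let $M=a^2/2+b^2$. Then $(a+b)^2\le3M$ and $b\sqrt{a^2+r^2}\le M+r^2/4$. The terms that do not involve $u$ thus add up to at most
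$$M\big(-1+\lambda+\tfrac32(\lambda+\lambda^2)\big)+r^2\big(-\tfrac12+\tfrac34\lambda\big),$$
which is non-positive for $\lambda\le1/3$. The other terms telescope over the cycles. The output is the mean of the points $(\tilde x,\tilde y)$, so convexity of $\mathrm{Gap}(\cdot\,;u)$ concludes the proof. ∎

### B.2 Any number of players: proof of Theorem 2

We first make two reductions that change neither the iterates nor the Nash error. We restrict each $\Theta^i$ to its affine hull, so that Lemma 1 applies. We then subtract $\langle H_j(\theta_0),\theta^{-j}\rangle$ from $\ell_j$, so that $\|H_j\|\le nL\Omega$ on $\Theta$. Both reductions preserve the assumptions. Throughout, $\gamma L\le1$ is small enough in terms of $n$.

**Outline of the proof.**

- Lemma 3 compares a cycle with one in which the gradients are frozen. Auxiliary sequences of this kind are common in the analysis of reshuffling (e.g. Mishchenko et al., 2020).
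- Lemma 4 shows that each cycle gains a regularized gap $V$, up to a telescoping term.
- Lemma 5 bounds the disagreement between players. We then pay for this disagreement with the gain $V$.

**Notation.** We use the regularized gap function of Fukushima (1992), $V=\sum_iV_i$, where
$$V_i(\theta)=\max_{u\in\Theta^i}\Big\{\langle F_i(\theta),\theta^i-u\rangle-\frac{\|\theta^i-u\|^2}{2\gamma}\Big\}\ge0.$$
Fix a cycle that starts at $z$ and ends at $z'$. Write $\mathbb E'$ for the expectation conditional on the earlier cycles. Let $\nu$ be the largest norm of the noise over the $2nm$ oracle calls of the cycle, so that $\mathbb E'\nu^2\le2nm\sigma^2$. Set
$$\delta=\sqrt{2\gamma V(z)},\qquad\rho=\delta+\gamma\nu,\qquad\mu=L\delta+\nu.$$
Note that $L\rho\le\mu$ and $\gamma\mu\le\rho$.

Let $f_i=F_i(z)$. The *frozen trajectory* of player $i$ is $y^i_0=z^i$, $y^i_r=p_i[y^i_{r-1}-\gamma f_i]$. Omitting the index $i$, put $s_r=\|y_r-y_{r-1}\|$ and $d_r=\langle f_i,y_{r-1}-y_r\rangle$. Projections are non-expansive, so $s_r$ is non-increasing. By (1), $\gamma d_r\ge s_r^2$ for $r\ge1$, and $\gamma d_r\le s_{r-1}s_r$ for $r\ge2$. Since $V_i(z)=d_1-s_1^2/(2\gamma)$, we obtain
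$$s_r^2\le2\gamma V_i(z)\le\delta^2,\qquad0\le d_r\le2V_i(z).\tag{3}$$

The *level* of a strategy of player $i$ is the number of updates of $i$ made so far in the cycle, plus one if the strategy is extrapolated. It is at most $m+1=n$.

**Lemma 3.** *Every point of the cycle is within $C\rho$ of $z$, and every oracle output for player $i$ is within $C\mu$ of $f_i$. A strategy $\theta^i$ of level $r$ satisfies*
$$\|\theta^i-y^i_r\|\le C\gamma\mu,\qquad|\langle f_i,\theta^i-y_r^i\rangle|\le C\mu\rho.\tag{4}$$
*Moreover, $V_i(z')\le s_m^2/(2\gamma)+C\mu\rho$.*

*Proof.* Let $\mu_0$ be the largest distance between an oracle output and the corresponding $f_i$. Non-expansiveness gives $\|\theta^i-y^i_r\|\le n\gamma\mu_0$. By (3), all points are then within $C(\delta+\gamma\mu_0)$ of $z$, so that $\mu_0\le CL(\delta+\gamma\mu_0)+\nu$. For $\gamma L$ small this gives $\mu_0\le C\mu$, which proves the three distance bounds.

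The second bound of (4) is trivial for $r=0$. Otherwise, $\theta^i=p_i[\theta_--\gamma g]$ for some strategy $\theta_-$ and oracle output $g$. By (1),
$$\gamma\langle g,\theta^i-y_r\rangle\le\langle\theta_--\theta^i,\theta^i-y_r\rangle\le C\gamma\mu\rho,$$
$$\gamma\langle f_i,y_r-\theta^i\rangle\le\langle y_{r-1}-y_r,y_r-\theta^i\rangle\le C\gamma\mu\rho.$$
The bound follows because $|\langle g-f_i,\theta^i-y_r\rangle|\le C\gamma\mu^2\le C\mu\rho$.

Finally, let $g$ and $\Delta$ be the oracle output and the displacement in the last update of $i$. By (1), for all $u\in\Theta^i$,
$$\langle F_i(z'),z'^i-u\rangle\le\langle F_i(z')-g-\Delta/\gamma,\ z'^i-u\rangle.$$
Hence
$$2\gamma V_i(z')\le\|\Delta-\gamma(F_i(z')-g)\|^2\le(s_m+C\gamma\mu)^2\le s_m^2+C\gamma\mu\rho.\qquad∎$$

We now use the shuffling. Let $r_i(\tau)$ be the level of $\theta^i_{\tau+1/2}$, and let $j\ne i$. For each of the $m$ pairs that update $j$, the number of earlier updates of $i$ is uniform on $\{0,\dots,m\}$. Exactly one of these pairs extrapolates $i$. Summing over the cycle, we get
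$$\mathbb E'\sum_{\tau:\,j_\tau=j}y^i_{r_i(\tau)}=\frac{(m-1)y^i_0+m(y_1^i+\dots+y^i_m)+y^i_{m+1}}{m+1}.\tag{5}$$
The right-hand side does not depend on $j$.

Let $w^i$ be the mean of $\theta^i_{\tau+1/2}$ over the $m^2$ iterations of the cycle with $j_\tau\neq i$. The output $\hat\theta_K$ is the mean of the points $w$ over the cycles. Define
$$Q=\sum_\tau\Big(\langle f_{j_\tau},\theta^{j_\tau}_{\tau+1}-w^{j_\tau}\rangle+\frac{\|\theta_{\tau+1}-\theta_\tau\|^2}{2\gamma}\Big),\qquad D_j=\sum_{\tau:\,j_\tau=j}\big(\theta^{-j}_{\tau+1/2}-w^{-j}\big).$$
The vector $D_j$ measures how the view of player $j$ differs from the common average.

**Lemma 4.** $\mathbb E'Q\ge m\,\mathbb E'V(z')-(m-1)V(z)-C\,\mathbb E'[\mu\rho]$.

*Proof.* Replace every strategy in $Q$, including those that make up $w$, by the frozen strategy of the same level. By (4), this changes $Q$ by $O(\mu\rho)$. By (5), the expected contribution of player $i$ becomes
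$$\frac1{m+1}\Big(\sum_{r=1}^{m-1}\langle f_i,y_r-y_0\rangle+d_{m+1}\Big)+\sum_{r=1}^m\frac{s_r^2}{2\gamma}.$$
By (3) and the monotonicity of $s_r$, this is at least
$$-\frac{m(m-1)}{m+1}V_i(z)+\frac{m\,s_m^2}{2\gamma}.$$
We conclude with the last claim of Lemma 3. ∎

**Lemma 5.** *We have $\|D_j\|\le C\rho$ and $\|\mathbb E'D_j\|\le C\gamma(L\delta+\sigma')$, with $\sigma'=\sigma$. Under Assumption 3b we may take $\sigma'=\gamma L\sigma$. If $n=2$, then $D_j=0$.*

*Proof.* The first claim follows from Lemma 3, and the last from the definition of $w$. By (5), the frozen version of $D_j$ has mean zero. Hence (4) gives $\|\mathbb E'D_j\|\le C\gamma\,\mathbb E'\mu\le C\gamma(L\delta+\sigma)$.

Under Assumption 3b, we compare instead with the run that uses the same order and the same samples $\xi$, but makes every oracle call at $z$. Given the order, the law of its level-$r$ strategy for player $i$ depends only on $i$ and $r$. The count behind (5) then shows that its version of $D_j$ has mean zero. The two runs differ by at most $\gamma\sum\|g_i(\theta,\xi)-g_i(z,\xi)\|$, where the sum is over the oracle calls. This has expectation at most $C\gamma L\,\mathbb E'\rho\le C\gamma L(\delta+\gamma\sigma)$. ∎

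*Proof of Theorem 2.* Consider iteration $\tau$, with $j=j_\tau$. Write the oracle output of its update as $g_\tau=F_j(\theta_{\tau+1/2})+\zeta_\tau$. By (2) and Lemma 3, for all $u\in\Theta$,
$$\begin{aligned}\ell_j(w^j,\theta^{-j}_{\tau+1/2})-\ell_j(u^j,\theta^{-j}_{\tau+1/2})\le{}&\langle g_\tau,\theta^j_{\tau+1}-u^j\rangle-\langle\zeta_\tau,\theta^j_\tau-u^j\rangle\\&+\langle f_j,w^j-\theta^j_{\tau+1}\rangle+C\mu\rho.\end{aligned}\tag{6}$$
We bound the first term on the right by (1). On the left, Lemma 1 gives, within one cycle,
$$\sum_{\tau:\,j_\tau=j}\ell_j(w^j,\theta^{-j}_{\tau+1/2})\ge m\,\ell_j(w)+\langle H_j(z),D_j\rangle-CL\rho^2.$$
Now index the cycles by $e=0,\dots,K-1$. Concavity gives, over the whole run,
$$\sum_{\tau:\,j_\tau=j}\ell_j(u^j,\theta^{-j}_{\tau+1/2})\le mK\,\ell_j(u^j,\hat\theta_K^{-j})+nL\Omega\Big\|\sum_eD_{j,e}\Big\|.$$
We sum (6) over all iterations and use $\sum_eS(w_e)\ge KS(\hat\theta_K)$. This yields
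$$\begin{aligned}mK\,\mathrm{Gap}(\hat\theta_K;u)\le{}&\frac{\Omega^2}{2\gamma}-\sum_\tau\langle\zeta_\tau,\theta_\tau^{j_\tau}-u^{j_\tau}\rangle+\sum_e(C\mu_e\rho_e-Q_e)\\&+\sum_j\Big(nL\Omega\Big\|\sum_eD_{j,e}\Big\|-\sum_e\langle H_j(z_e),D_{j,e}\rangle\Big).\end{aligned}\tag{7}$$
We maximize over $u$, take expectations, and bound the three sums in turn. Let $\mathcal V=\sum_{e<K}\mathbb E\,V(z_e)$.

*Noise.* Write $\theta_\tau-u=(\theta_\tau-\theta_0)+(\theta_0-u)$. The $\zeta_\tau$ are martingale differences, so the first sum contributes at most
$$\Omega\sigma\sqrt{nmK}\le C(\Omega^2/\gamma+\gamma\sigma^2K).$$

*Gain.* We have $\mu\rho\le2\gamma LV(z)+2\nu\sqrt{2\gamma V(z)}+\gamma\nu^2$. For $\gamma L$ small, a given constant multiple of $\mu\rho$ is therefore at most $V(z)/2+C\gamma\nu^2$. By Lemma 4 and telescoping, the second sum contributes at most
$$mV(\theta_0)-\mathcal V/2+C\gamma\sigma^2K.$$

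*Disagreement.* The third sum vanishes for $n=2$. In general, we split $D_{j,e}$ into its conditional mean and a martingale difference. The vector $H_j(z_e)$ is known at the start of cycle $e$. By Lemma 5, the contribution is thus at most
$$CL\Omega\Big(\gamma L\sum_e\mathbb E\sqrt{2\gamma V(z_e)}+\gamma\sigma'K+\sqrt{\gamma\mathcal V+\gamma^2\sigma^2K}\Big).$$
By Young's inequality and $\gamma L\le1$, this is at most
$$\mathcal V/2+C\big(\gamma^3L^4\Omega^2K+\gamma\sigma'L\Omega K+\Omega^2/\gamma+\gamma\sigma^2K\big).$$

The terms in $\mathcal V$ cancel. We divide by $mK$ and use $V(\theta_0)\le\Omega\|F(\theta_0)\|$ to obtain the theorem. Under Assumption 3b, we have $\gamma\sigma'L\Omega=\gamma^2\sigma L^2\Omega\le\gamma\sigma^2+\gamma^3L^4\Omega^2$, so the last term can be dropped. ∎

## C. Proofs of the lower bounds

### C.1 Cyclic sampling: proof of Theorem 3

We use the game of §5. It has $\Omega\le15$, and $L\le2$ for small $\gamma$. All statements below are for $\gamma$ small enough, and their constants do not depend on $\alpha\in(0,1]$ until we fix it at the end. We first keep only the constraints $y\in[-1,1]$ and $z\in\mathcal C$. Lemma 9 shows that the others are never active.

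**Outline of the proof.**

- Lemma 6 shows that $(d,v,z)$ closely follow the slow variables $(x,y)$.
- Lemma 7 determines when the constraint releases $w$.
- Lemma 8 computes the resulting mean displacement of $x$.
- We then average over a revolution and apply Lemma 2.

**Notation.** Set $h=\gamma\omega=\alpha\gamma^2$ and $\eta=\gamma^{1/8}$, so that $\gamma\varepsilon^2=h^2$ and $h=\eta^4\varepsilon$. Write $(x,y)=R(\cos\varphi,\sin\varphi)$, and define
$$B=\frac h\eta\big(|y|+\eta^2R\big),\qquad z^\circ=\varepsilon(0,x_+,y_+,x_-,y_-),\qquad\|(d,v)\|_*^2=d^2-dv+v^2,$$
where $x_\pm=\max(\pm x,0)$. We will repeatedly use
$$\eta hR\le B\le2hR/\eta=2\eta^3\varepsilon R,\qquad\varepsilon\omega R\le\eta^3B,\qquad h^2R\le\varepsilon hR\le\gamma\eta^3B.\tag{8}$$
The run starts from $x=1$, $y=d=v=0$ and $z=z^\circ$, where $\|F\|=O(\gamma)$.

A *step* means an extrapolation or an update. Steps act as follows, with all gradients evaluated at the point where the oracle is called.

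- Player 1 adds $-\frac\gamma2(s+q)$ to both $x$ and $d$.
- Player 2 adds $-\frac\gamma2(s-q)$ to $x$, and the opposite amount to $d$.
- Player 3 adds $-hx+\gamma\varepsilon(a_2-a_4-2\varepsilon y)$ to $y$ and clips it to $[-1,1]$. It adds $\gamma(d-v)$ to $v$. It replaces $z$ by $p_{\mathcal C}[(1-\gamma)z+\gamma T]$, where $T=(\kappa d,\varepsilon x,\varepsilon y,-\varepsilon x,-\varepsilon y)$.

When we discuss one cycle, the index $0$ and the prime denote its first and last points. The quantities $R,\varphi,B,z^\circ$ then refer to its first point.

**Lemma 6.** *At the start of every cycle, $R>0$ and $\|(d,v)\|_*+\|z-z^\circ\|\le B$. At all points of the cycle, $|d|$, $|v|$ and $\|z-z^\circ\|$ are at most $2B$, and*
$$|x-x_0|+|y-y_0|\le ChR,\quad|d-d_0|\le C\eta B,\quad|v-v_0|\le C\gamma B,\quad\gamma s=-hy_0+O(h^2R).\tag{9}$$
*Before clipping, each step of player 3 adds $-hx_0+O(h^2R)$ to $y$.*

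*Proof.* We argue by induction on the cycles. The first claim holds initially, and it implies $|d_0|,|v_0|\le2B/\sqrt3$.

Let $T^\circ=\varepsilon(0,x_0,y_0,-x_0,-y_0)$. Then $z^\circ=p_{\mathcal C}[T^\circ]$, hence also $z^\circ=p_{\mathcal C}[(1-\gamma)z^\circ+\gamma T^\circ]$. A step of player 3 from $z$ to $z^+$ therefore satisfies
$$\|z^+-z^\circ\|\le(1-\gamma)\|z-z^\circ\|+\gamma\|T-T^\circ\|.\tag{10}$$

Suppose that the points visited so far in the cycle satisfy the crude bounds $|x-x_0|,|y-y_0|\le\eta^2R$ and $|d|,|v|,\|z-z^\circ\|\le2B$. Then $\|z\|\le2\varepsilon R$. The next step moves $x$ and $d$ by at most $C\eta B\le2ChR$, moves $y$ by at most $ChR$, and moves $v$ by at most $C\gamma B$. By (10), it increases $\|z-z^\circ\|$ by at most $C\gamma B$, since $(x,y)$ has only moved by $O(hR)$. A cycle has $2nm$ steps, so the crude bounds persist. This proves (9) and the claim on $y$.

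It remains to propagate the first claim. Players 1 and 2 are each updated $m$ times, so their terms $hy_0$ cancel in $d$. With (8), (9) and (10), we find
$$\begin{aligned}d'&=d_0-m\gamma(v_0+\kappa\bar w)+O(\gamma\eta B),\qquad|\bar w|\le\|z_0-z^\circ\|+C\gamma B,\\v'&=v_0+m\gamma(d_0-v_0)+O(\gamma\eta B),\\\|z'-(z^\circ)'\|&\le(1-m\gamma)\|z_0-z^\circ\|+m\gamma\kappa|d_0|+C\gamma\eta B.\end{aligned}$$
Here $\bar w$ is the mean of the values of $w$ seen in the updates of players 1 and 2. Expanding the square shows that
$$\|(d-tv,\ v+t(d-v))\|_*^2=(1-t+t^2)\|(d,v)\|_*^2.$$
We also have $\kappa|d_0|\le0.29\,\|(d_0,v_0)\|_*$. Adding the bounds gives
$$\|(d',v')\|_*+\|z'-(z^\circ)'\|\le(1-m\gamma/5+C\gamma\eta)B.$$
On the other hand, $B'\ge B-Ch^2R/\eta\ge(1-C\gamma\eta)B$ and $R'\ge(1-Ch)R$. This closes the induction. ∎

Call a cycle *open* if $\varepsilon\min(x_0,y_0)\ge5B$, and *closed* if $\varepsilon\min(x_0,y_0)\le-5B$.

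**Lemma 7.** *In an open cycle, each step of player 3 adds exactly $\gamma(\kappa d-w)$ to $w$. In a closed cycle, $w=0$ at all points. In every cycle, $|q-q_0|\le C\gamma B$ at all points.*

*Proof.* Let $(\tilde w,\tilde a)=(1-\gamma)z+\gamma T$, and let $(w^+,a^+)$ be its projection onto $\mathcal C$. For $l=1,2$ we have $a_l^+=\max(\tilde a_l,|w^+|)$, and $w^+$ minimizes
$$w\mapsto(w-\tilde w)^2+\sum_{l=1,2}(|w|-\tilde a_l)_+^2.$$
Comparing with $w=\tilde w$ gives the first of the two bounds
$$|w^+-\tilde w|\le\sum_{l=1,2}(|\tilde w|-\tilde a_l)_+,\qquad|w^+|+a_l^+\le(|\tilde w|+\tilde a_l)_+\quad(l=1,2).\tag{11}$$
The second is clear if $w^+=0$. Otherwise it follows from the optimality condition $|w^+|+\sum_l(|w^+|-\tilde a_l)_+=|\tilde w|$.

Since $z\in\mathcal C$, we have $|\tilde w|-\tilde a_l\le\gamma(\kappa|d|-\varepsilon\min(x,y))$ for $l=1,2$. In an open cycle this is negative, so $w^+=\tilde w$. In any cycle that is not closed it is at most $6\gamma B$, so each step moves $w$ by $O(\gamma B)$.

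Now take a closed cycle, say with $\varepsilon x_0\le-5B$; the case of $y_0$ is identical. Consider the window made of this cycle and the $\lceil1/\gamma\rceil$ preceding ones, or all the preceding ones if there are fewer. By (9), $(x,y)$ moves by $O(\omega R)$ in this window. Hence $B$ varies by a factor $1+o(1)$, and $\varepsilon x$ varies by $O(\eta^3B)$. It follows that $\varepsilon x+\kappa|d|\le-4B$ throughout the window.

By (11), each step of player 3 in the window maps $|w|+a_1$ to at most $(|w|+a_1-4\gamma B)_+$. At the start of the window we have $x<0$, so Lemma 6 gives $|w|+a_1\le2B$. If the window starts at time $0$, this quantity is already $0$. In both cases it vanishes throughout the current cycle.

The bound on $q=v+\kappa w$ now follows from (9). ∎

Let $J$ be the sum of the values of $q$ seen in the updates of player 1, minus the same sum for player 2. Set $P=-\gamma J/2$. Lemmas 6 and 7 give
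$$x'=x_0+mhy_0+P+O(h^2R),\qquad|P|\le C\gamma^2B.\tag{12}$$

**Lemma 8.** *Let $\beta=(m^2+3)/12$. Set $\chi=1+\kappa^2$ in an open cycle and $\chi=1$ in a closed one. In both cases, conditionally on the earlier cycles,*
$$\mathbb E'P=\beta\chi\gamma^2hy_0+O(\gamma^3B).$$

*Proof.* By Lemma 7, each step of player 3 adds $\gamma(\chi d-q)$ to $q$. At a point where players 1 and 2 have levels $r_1$ and $r_2$, in the sense of §B.2, we have $d=d_0+\frac12hy_0(r_1-r_2)+O(\gamma B)$. The increment of $q$ is therefore
$$\gamma(\chi d_0-q_0)+\tfrac12\gamma\chi hy_0(r_1-r_2)+O(\gamma^2B).$$

Let $X_{ij}$ be the number of updates of player 1 that precede the pair $(i,j)$, minus the same number for player 2. Let $e_1=1$, $e_2=-1$, and $e_i=0$ otherwise. The increments of $q$ enter $J$ in two ways.

- The update in the pair $(i,3)$ has $r_1-r_2=X_{i3}+e_i$. It is seen by all later updates of players 1 and 2, so its coefficient in $J$ is $-X_{i3}$.
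- The extrapolations in the pairs $(3,1)$ and $(3,2)$ have $r_1-r_2=X_{31}$ and $X_{32}$. Their coefficients are $+1$ and $-1$.

The initial value $q_0$ has coefficient $m-m=0$. Therefore
$$J=-\gamma(\chi d_0-q_0)\sum_{i\ne3}X_{i3}+\frac{\gamma\chi hy_0}2\Big(X_{31}-X_{32}-\sum_{i\neq3}X_{i3}(X_{i3}+e_i)\Big)+O(\gamma^2B).$$

We generate the order by giving independent uniform times in $[0,1]$ to the pairs. Given that $(i,3)$ has time $t$, the variable $X_{i3}$ is a difference of two independent $\mathrm{Bin}(m,t)$ variables. Thus $\mathbb E'X_{i3}=0$ and $\mathbb E'X_{i3}^2=\int_0^12mt(1-t)\,dt=m/3$. Similarly, $\mathbb E'X_{31}=\frac{m-1}2-\frac m2=-\frac12$ and $\mathbb E'X_{32}=\frac12$. Hence
$$\mathbb E'J=-\tfrac12\gamma\chi hy_0\,(1+m^2/3)+O(\gamma^2B).\qquad∎$$

**Lemma 9.** *All points of the run satisfy $|x_1|,|x_2|\le5$, $|v|\le1$ and $\|z\|\le1$. The run therefore coincides with the run on the compact game of §5.*

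*Proof.* We show by induction that $W=x+2y$ satisfies $|W|\le4$ at the start of each cycle. This implies $|x_0|\le6$ and $R\le7$, and the claims then follow from Lemma 6.

If $x_0<1$, then $W'\le3+Ch\le4$. If $x_0\ge1$, then $y$ does not increase during the cycle, and there are two cases.

- If $y_0\le-1/2$, then (12) gives $x'<x_0$, so $W'<W$.
- If $y_0>-1/2$, then $y$ is not clipped, and $W'-W=mh(y_0-2x_0)+o(h)<0$.

Thus $W'\le4$. The same argument applies to $-W$. ∎

*Proof of Theorem 3.* Consider a cycle with $R\le1/2$. Then $y$ is not clipped, and $y'=y_0-mhx_0+O(h^2R)$. Combining this with (12), and using $|P|/R\le C\gamma^2h/\eta\le h$, we get
$$\log R'-\log R=\frac{x_0P}{R^2}+O(h^2),\qquad\varphi'-\varphi=-mh+O(\gamma^2h/\eta).\tag{13}$$
Let $\psi(\varphi)=\cos\varphi\sin\varphi+\kappa^2(\cos\varphi)_+(\sin\varphi)_+$. We claim that
$$\mathbb E'[x_0P/R^2]=\beta\gamma^2h\,\psi(\varphi)+O(\gamma^2h\eta).\tag{14}$$
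For open and closed cycles, this is Lemma 8. For the others, (8) gives $|\min(x_0,y_0)|\le10\eta^3R$, so $|x_0y_0|\le\eta^2R^2$. Then $\psi(\varphi)=O(\eta^2)$ and $|x_0|B\le2h\eta R^2$, and (14) follows from (12).

We now remove the dependence on the angle by the classical averaging device. The function $\psi$ is Lipschitz, with mean $\bar\psi=\kappa^2/(4\pi)>0$. Let $\Psi$ be a periodic primitive of $\psi-\bar\psi$, and set
$$U=\log R+\frac{\beta\gamma^2}m\Psi(\varphi).$$
By (13), $\Psi(\varphi')-\Psi(\varphi)=-mh(\psi(\varphi)-\bar\psi)+O(\gamma^2h/\eta)$. Since $h^2=\alpha\gamma^2h$, we obtain
$$\mathbb E'[U'-U]=\gamma^2h\,\big(\beta\bar\psi+O(\alpha+\eta)\big).$$

Fix $\alpha$ small enough in terms of $n$. For $\gamma\le\gamma_n$, this drift is then at least $ch^2$. In every cycle, we have $|U'-U|\le Ch$ and $|U-\log R|\le1/4$. In particular, $U\le-1$ implies $R\le1/2$. Lemma 2 therefore applies with a constant $\lambda$. It shows that the radius $R_e$ at the start of cycle $e$ satisfies $\mathbb E R_e\ge c$ for all $e$.

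It remains to bound the Nash error. Since $\ell_i(0,\theta^{-i})=0$ for every $i$, we have for all $\theta\in\Theta$
$$\mathrm{Err}_N(\theta)\ge\mathrm{Gap}(\theta;0)=S(\theta)\ge\tfrac18(a_1+a_2+a_3+a_4)^2.\tag{15}$$
At every point of cycle $e$, Lemma 6 and (8) give $\sum_la_l\ge\varepsilon R_e-4B\ge\varepsilon R_e/2$. Each of the averages in the theorem weights the cycles equally. By Jensen's inequality, its expected Nash error is at least
$$\frac{\varepsilon^2}{32}\Big(\frac1K\sum_{e<K}\mathbb ER_e\Big)^2\ge c\gamma^3.\qquad∎$$

### C.2 Proof of Corollary 1

*Upper bounds.* Convexity always gives $\mathrm{Err}_N\le\Omega\max_\Theta\|F\|\le1+\sqrt n$. This covers $\gamma>c_n$, and Theorem 2 covers $\gamma\le c_n$. For $n=2$ we use Theorem 1.

*Lower bounds.* We use three games. In the first two, all players except the first have a single strategy and zero loss.

(i) Take $\ell_1=gx$ on $[0,1]$, started at $x=1$, with $g=\min\{1,1/(2n\gamma K)\}$. Every strategy visited is at least $1/2$. Hence $\mathcal E_n\ge g/2$.

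(ii) Let $\gamma\ge4$, and take $\ell_1=\frac12(x-\frac14)^2$ on $[0,1]$, started at $x=0$. Each step exchanges $0$ and $1$. The weights in (5), divided by $m$, form a mixture of uniform laws on $m+1$ consecutive levels. They therefore give mass at least $1/3$ to each parity. Hence $\mathbb E\hat x\ge1/3$ and $\mathcal E_n\ge\frac12(1/12)^2$.

(iii) Let $n\ge3$ and $\gamma\le4$. Set $\lambda=\min\{1/2,\gamma_n/4\}$ and $r=1/15$. Take the game of Theorem 3 for the step-size $\lambda\gamma$, and rescale it to the losses $\lambda r^2\ell_i(\theta/r)$ on $r\Theta$. The new game belongs to the class that defines $\mathcal E_n$. Its run with step-size $\gamma$ is a scaled copy of the original run, so $\mathcal E_n\ge\lambda r^2c_n(\lambda\gamma)^3$.

For $n\ge3$, the three games give $\mathcal E_n\ge c\min\{1,1/(\gamma K)+\gamma^3\}$. For $n=2$, games (i) and (ii) give $\mathcal E_2\ge c/K$. ∎

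### C.3 Independent sampling: proof of Theorem 4

Let $\omega>0$ be a small constant, $h=\gamma\omega$ and $\varepsilon^2=\gamma\omega^2/100$. The constants below do not depend on $\omega$ until we fix it. Players 1 and 2 choose $x,y\in[-1,1]$, and player 3 chooses $a\in[0,1]^4$. The other players have a single strategy and zero loss. With $T=\varepsilon(x,y,-x,-y)$, set
$$\ell_1=-\omega xy+\varepsilon^2x^2,\qquad\ell_2=\omega xy+\varepsilon^2y^2,\qquad\ell_3=\tfrac12\|a\|^2-\langle a,T\rangle.$$
Then $S=\frac12\|a-T\|^2$, so Assumption 1 and inequality (15) hold. We start from $x=1$, $y=0$ and $a=T_+$. For small $\omega$, the required bounds on $L$, $\Omega$ and $\|F(\theta_0)\|$ hold.

*The radius stays large.* We use polar coordinates, as in Khasminskii (1967). Write $Z=x+\mathrm iy=Re^{\mathrm i\varphi}$, and let $\Delta$ be its increment in one iteration. We always have $|\Delta|\le ChR$. If $R\le1/2$, neither $x$ nor $y$ is clipped, and the conditional moments are
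$$\mathbb E'\Delta=-\frac Zn\Big(\mathrm ih+\frac{h^2}n+\frac{h^2}{50}\Big)+O(h^3R),\qquad\mathbb E'\Delta^2=\frac{h^2}n(y^2-x^2)+O(h^3R^2).$$
Expanding $\log(1+\Delta/Z)$ to second order gives
$$\mathbb E'[\log R'-\log R]=\frac{h^2}n\Big(\frac{\cos^22\varphi}2-\frac1n-\frac1{50}\Big)+O(h^3),\qquad\mathbb E'[\varphi'-\varphi]=-\frac hn+O(h^2).$$
Hence $U=\log R+\frac h{16}\sin4\varphi$ has drift
$$\frac{h^2}n\Big(\frac14-\frac1n-\frac1{50}\Big)+O(h^3).$$
This is at least $ch^2$ for $n\ge5$ and small $\omega$. The increments of $U$ are $O(h)$, so Lemma 2 gives $\mathbb ER_\tau\ge c$ for all $\tau$.

*Player 3 records the radius.* Let $b_\tau=\|a-T_+\|$ at the point $\theta_\tau$. We distinguish three cases.

- If $j_\tau=3\ne i_\tau$, the argument of (10) gives $b_{\tau+1}\le(1-\gamma)b_\tau+C\varepsilon h$.
- If $j_\tau=i_\tau=3$, a coordinate with $T_l\ge0$ has $a_l-T_l$ multiplied by $1-\gamma+\gamma^2$, and a coordinate with $T_l<0$ moves towards $0$. Thus $b_{\tau+1}\le b_\tau$.
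- If $j_\tau\neq3$, then $b_{\tau+1}\le b_\tau+C\varepsilon h$.

The first case has probability at least $1/(2n)$. Hence $\mathbb Eb_{\tau+1}\le(1-\frac\gamma{2n})\mathbb Eb_\tau+C\varepsilon h$, and so $\mathbb Eb_\tau\le C\varepsilon\omega$.

At both $\theta_\tau$ and $\theta_{\tau+1/2}$, we have $\sum_la_l\ge\varepsilon R_\tau-2b_\tau$. Once $\omega$ is fixed small enough, this has expectation at least $c\varepsilon$. By (15) and Jensen's inequality, both averages have expected Nash error at least $c\varepsilon^2$, which is of order $\gamma$.

Finally, we rescale this game as in (iii) of §C.2, with $\lambda=1/2$, and use game (i) with $K$ replaced by $t$. The worst-case error is then at least $c\max\{\gamma,\min(1,1/(\gamma t))\}\ge c/\sqrt t$. ∎
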